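\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\drop}[1]{\textsc{Dropout}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Implicit Effect of Dropout Has a Critical Rate of One Half\\ in Wide Bilinear Networks with Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise that dropout adds to gradient updates is often likened to mini-batch noise and expected to favor flat, low-noise solutions. We prove that in wide two-layer linear and quadratic networks the two noises push the weight norm in opposite directions, and that they balance at dropout rate exactly $1/2$. We consider SGD with a small constant step $\gamma$, no weight decay, mean-field Gaussian initialization, and width $m\ge\mathrm{poly}(1/\gamma)$. The loss is smooth, Lipschitz and confining, and its per-example gradients are nondegenerate, as for cross-entropy with noisy labels. Below rate $1/2$, the squared weight norm stays bounded for order $\min\{\gamma^{-2}\log m,e^{1/(2\gamma)}\}$ steps. Above rate $1/2$, it grows exponentially until it reaches order $1/\gamma$, and with batch size one it reaches a power of $m$. The effect is purely implicit: averaging $k$ masks leaves the objective unchanged and moves the critical rate to $k/(k+1)$. For the square loss on finitely many inputs, we find the same threshold for infinitely wide layers of smooth homogeneous units, started at an exact fit beside a linear branch that can fit the target.
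\end{abstract}

\section{Introduction}
Dropout~\citep{srivastava} removes each hidden unit with probability $q$ during training. This changes the expected objective, and it also makes the updates random. Wei, Kakade and Ma~\citep{wkm} named these the \emph{explicit} and \emph{implicit} effects. They separated the two with the algorithm $\drop{k}$, which averages the gradient over $k$ masks. The objective does not depend on $k$, yet the trained model does.

What the implicit effect does to a network is much less clear. For mini-batch and label noise there is a developed theory: they drive SGD toward flatter solutions~\citep{blanc,damian,lwa}. Wei et al.\ draw an analogy with mini-batch noise, point to the heuristic that noise selects solutions at which the trace of its covariance is small~\citep{yaida,weischwab}, and leave a precise interpretation open. The question is central for wide networks. At a fixed step size and dropout rate, the explicit effect vanishes as the width grows and only the random masking of the updates survives~\citep{cmy,maass}.

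This paper studies that question in wide two-layer networks with noisy labels. We find that:
\begin{itemize}
\item mini-batch noise, which all units share, contracts the weights, while dropout noise, which is independent across units, expands them;
\item the two have relative strength $q/(1-q)$, so there is a phase transition at $q=1/2$, whose location does not depend on the step size, batch size, dimension or noise level.
\end{itemize}

Our contributions are the following.

1. We prove the transition for two-layer linear and quadratic networks trained by SGD with Bernoulli dropout (Theorem~\ref{thm:main}). We assume a small constant step $\gamma$, no weight decay, Gaussian initialization, width at least polynomial in $1/\gamma$, and conditions (A1)--(A3) on the loss. For $q>1/2$, the squared weight norm climbs to order $1/\gamma$ within $O(\gamma^{-2}\log(1/\gamma))$ steps. The trace of the noise covariance is comparable to this norm, so the noise inflates the quantity that it was expected to minimize. For $q<1/2$, the norm stays bounded on the same time scale.

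2. The same theorem shows that the transition is caused by the noise. Under $\drop{k}$ the critical rate is $k/(k+1)$. Training on the exact dropout objective has no critical rate below $1$. Injecting the analytic noise proposed in~\citep{wkm} brings the critical rate back to $1/2$.

3. We identify the mechanism in two deterministic matrix inequalities (Section~\ref{sec:two}). To apply them at polynomial width, we show that the infinite-width update remains accurate for order $\gamma^{-2}\log m$ steps, unless the norm has already reached a power of $m$.

4. We derive a drift law with the same threshold for all smooth $2$-homogeneous units, including smoothed ReLUs (Section~\ref{sec:nonlinear}). It concerns infinite width, the square loss and finitely many inputs. It holds from an exact fit for as long as the tangent kernel stays well conditioned. A linear branch that can fit the target makes the conditioning assumption unnecessary.

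\section{Preliminaries}\label{sec:prelim}
\noindent{\bf Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For a process $X_t$, let $\Delta X_t=X_{t+1}-X_t$, and let $\E_t$ denote expectation given the history before step $t$. The positive constants $c,C$ may change from line to line.

\medskip\noindent{\bf Bilinear networks.} The weights $\theta$ consist of $m$ units $z_j=(a_j,w_j)\in\R^{d_1}\times\R^{d_2}$. Put $D=d_1+d_2$ and
\[
B=\sum_j a_jw_j^\top,\qquad S=\sum_j|z_j|^2 .
\]
The loss on an example $\zeta$ is $\ell(B;\zeta)$, and $L(B)=\E_\zeta\ell(B;\zeta)$. This covers the linear network $x\mapsto Bx$, for which we set $\cB=\R^{d_1\times d_2}$. It also covers the quadratic network $x\mapsto\sum_j(a_j^\top x)(w_j^\top x)$. There $\ell$ depends only on the symmetric part of $B$, and we let $\cB$ be the space of symmetric matrices. We assume that $\ell\ge0$ is $C^2$ in $B$, that $L(0)<\infty$, and that for some $\sigma,\kappa>0$:
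\begin{itemize}
\item[(A1)] $|\nabla\ell|\le1$ and $\|\nabla^2\ell\|\le1$.
\item[(A2)] $\E_\zeta\,(u^\top\nabla\ell(B;\zeta)\,v)^2\ge\sigma^2$ for all $B$ and all unit vectors $u,v$.
\item[(A3)] $\ip{\nabla L(B)}{B}\ge\kappa|B|-1/\kappa$ for all $B\in\cB$.
\end{itemize}
Condition (A2) says that the per-example gradients cannot be trained away.

For example, take cross-entropy with logits $(Bx,0)$. Suppose that $|x|\le1/2$, that $\E xx^\top\succ0$, and that every class has conditional probability at least $p_0>0$. Then (A1) is immediate, and the conditional variance of the label gives (A2). Moreover $L(B)\ge p_0\E|Bx|_\infty\ge c|B|$, which together with convexity gives (A3). The same argument applies to a quadratic network with logistic loss, such labels, and inputs uniform on the sphere.

\medskip\noindent{\bf Dropout.} Fix $q\in(0,1)$. A mask $\xi\in\R^m$ has independent entries, equal to $0$ with probability $q$ and to $1/(1-q)$ otherwise. It replaces $B$ by $B_\xi=\sum_j\xi_ja_jw_j^\top$. A step of $\drop{k}$ draws $b$ independent examples $\zeta_i$ and $k$ independent masks $\xi^{il}$ for each, and sets
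\[
\theta\leftarrow\theta-\frac{\gamma}{bk}\sum_{i=1}^b\sum_{l=1}^k\nabla_\theta\,\ell(B_{\xi^{il}};\zeta_i).
\]
Standard dropout is $k=1$. For $k=\infty$ the average over masks is replaced by its expectation, which leaves only the explicit effect.

We also consider $\drop{k}$ \emph{with injected noise}, using the first-order noise of~\citep{wkm}. With fresh masks $\tilde\xi^i$, it adds to the gradient the term
\[
\frac{\sqrt{1-1/k}}{b}\sum_i\nabla_\theta\ip{\nabla\ell(B;\zeta_i)}{B_{\tilde\xi^i}-B}.
\]
The \emph{mask variance} of these algorithms is
\[
\lambda=\frac{q}{k(1-q)}\quad\text{without injection},\qquad \lambda=\frac{q}{1-q}\quad\text{with injection}.
\]

\section{The Critical Dropout Rate}\label{sec:main}
\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and $\lambda\ne1$, and draw the initial units independently from $N(0,I/m)$. There are $c,C>0$, depending only on $D,b,k,q,\sigma,\kappa$ and $L(0)$, such that for all $\gamma\le c$ and $m\ge\gamma^{-C}$, the following holds with probability at least $1-\gamma$.
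\begin{enumerate}
\item[(a)] If $\lambda<1$, then for $T=\lfloor\min\{c\gamma^{-2}\log m,\ e^{1/(2\gamma)}\}\rfloor$,
\[
\max_{t\le T}S_t\le C\qquad\text{and}\qquad\frac1T\sum_{t<T}|\nabla_\theta L(B_t)|^2\le C\gamma .
\]
\item[(b)] If $\lambda>1$, then $S_t\ge\frac12e^{c\gamma^2t}$ up to the first time at which $S_t>c/\gamma$. That time is at most $C\gamma^{-2}\log(1/\gamma)$. If $b=1$, then moreover $S_t>m^c$ for some $t\le C\gamma^{-2}\log m$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}. Solving $\lambda=1$ gives the critical rates below. All four algorithms have the same expected update.
\begin{center}
\begin{tabular}{lc}
Training method & Critical rate\\\hline
$\drop{1}$ & $1/2$\\
$\drop{k}$ & $k/(k+1)$\\
$\drop{\infty}$ & none below $1$\\
$\drop{k}$ or $\drop{\infty}$ with injected noise & $1/2$
\end{tabular}
\end{center}

\noindent{\bf Interpretation.} By (A1) and (A2), $\sigma^2S\le\E_\zeta|\nabla_\theta\ell|^2\le S$. Up to terms that vanish with the width, the covariance of the dropout noise has trace $(\lambda/b)\,\E_\zeta|\nabla_\theta\ell|^2$. Above the critical rate, this trace therefore grows exponentially.

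One step moves $B$ by order $\gamma S$. So when $S$ reaches order $1/\gamma$, the network function changes by a constant amount in a single step. A smaller learning rate postpones this outcome but does not prevent it in a sufficiently wide network. For $b=1$, no small fixed learning rate keeps the norm bounded uniformly over widths and times.

\section{Characterizing the Two Noises}\label{sec:char}
\subsection{One Input and One Output}
Take $d_1=d_2=b=1$ and put $x=-\gamma\ell'(B;\zeta)$. In a wide network the masks barely affect the forward pass. One step then multiplies $a_j\pm w_j$ by $1\pm(1+\eta_j)x$, where the $\eta_j$ are independent with mean $0$ and variance $\lambda$. Averaged over many units, $Z_\pm=\frac12\sum_j(a_j\pm w_j)^2$ is multiplied by $(1\pm x)^2+\lambda x^2$.

The loss controls the difference $Z_+-Z_-=2B$. It does not control the product $Z_+Z_-$, which is multiplied by
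\[
1+2(\lambda-1)x^2+(1+\lambda)^2x^4 .
\]
For small $x\neq0$ of either sign, the product shrinks when $\lambda<1$ and grows when $\lambda>1$.

\subsection{Volume and Imbalance}\label{sec:two}
In general, define
\[
Z=\sum_jz_jz_j^\top=\begin{pmatrix}Z_a&B\\B^\top&Z_w\end{pmatrix},\qquad
M(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad
J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},
\]
so that $S=\tr Z$. Given a batch, put $G_i=\nabla\ell(B;\zeta_i)$, $M_i=-(\gamma/b)M(G_i)$, $\bar M=\sum_iM_i$ and $\Gamma=I+\bar M$. Lemma~\ref{lem:closure} shows that a wide network follows the update
\begin{equation}\label{eq:T}
\cT(Z)=\Gamma Z\Gamma+N,\qquad N=\lambda\sum_iM_iZM_i .
\end{equation}
These matrices do not commute, and the product $Z_+Z_-$ has to be replaced by two different quantities. The determinant gives a lower bound on the growth.

\begin{lemma}[Volume]\label{lem:vol}
Under (A1), for all small $\gamma$ and every $Z\succ0$,
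\[
\log\det\cT(Z)-\log\det Z\ \ge\ \lambda\sum_i|M_i|^2-|\bar M|^2-C\gamma^3 .
\]
\end{lemma}

For an upper bound we use the imbalance between the layers,
\[
\cI(Z)=\tr(JZJZ)=|Z|^2-4|B|^2=\sum_{j,l}(a_j^\top a_l-w_j^\top w_l)^2 ,
\]
which is conserved by gradient flow without dropout~\citep{ach,dhl}.

\begin{lemma}[Imbalance]\label{lem:imb}
Let $Z_\circ$ be the block-diagonal part of $Z\succeq0$. Under (A1), for all small $\gamma$, we have $|\cI(\cT(Z))-\cI(Z)|\le C\gamma^2S^2$ and
\[
\cI(\cT(Z))-\cI(Z)\ \le\ 2\lambda\sum_i|M_iZ_\circ|^2-2|\bar MZ_\circ|^2+C\gamma^2S|B|+C\gamma^3S^2 .
\]
\end{lemma}

Each lemma compares $\lambda$ times a sum of squares, which comes from the masks, with the square of a sum, which comes from the shared batch. When the mean gradient is zero, the sum of squares and the square of the sum have equal expectations. This is why the two bounds meet at $\lambda=1$ for every batch size.

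\subsection{Other Homogeneous Units}\label{sec:nonlinear}
The threshold is not special to bilinear units. Sample inputs uniformly from $x_1,\dots,x_n$, and give $x_i$ the label $f^*_i+\varepsilon$. The noise $\varepsilon\in[-1,1]$ is independent, with mean $0$ and variance $\sigma^2>0$. Use the loss $\frac12(f-y)^2$.

A unit $z\in\R^D$ has outputs $\phi(z)\in\R^n$, where $\phi$ is positively $2$-homogeneous and $C^3$ away from the origin. An example, for any $\epsilon>0$, is the smoothed ReLU unit
\begin{equation}\label{eq:relu}
\phi_i(a,w)=\tfrac a2\Big(w^\top x_i+\sqrt{(w^\top x_i)^2+\epsilon^2(a^2+|w|^2)}\Big).
\end{equation}
We allow a parallel linear branch without dropout, with feature matrix $F$ and weights $v$. The choice $F=0$ removes it.

At infinite width the state consists of $v$ and the law of a unit $z$. Define
\[
f=Fv+\E_z\phi(z),\qquad S=\E_z|z|^2,\qquad (K^\phi)_{il}=\E_z\ip{\nabla\phi_i}{\nabla\phi_l},\qquad K=FF^\top+K^\phi .
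\]
As in~\citep{cmy}, the masks act only on the updates in this limit. For a batch $(i_\alpha,\varepsilon_\alpha)_{\alpha\le b}$, put $\varrho_\alpha=f_{i_\alpha}-f^*_{i_\alpha}-\varepsilon_\alpha$ and $r=b^{-1}\sum_\alpha\varrho_\alpha\mathbf 1_{i_\alpha}\in\R^n$, where $\mathbf 1_i$ is the $i$-th basis vector. The dynamics are
\begin{equation}\label{eq:mf}
z\leftarrow z-\frac\gamma b\sum_\alpha(1+\eta_\alpha)\varrho_\alpha\nabla\phi_{i_\alpha}(z),\qquad v\leftarrow v-\gamma F^\top r .
\end{equation}
The $\eta_\alpha$ are bounded and independent, with mean $0$ and variance $\lambda$. They are private to the unit, so $\E_z$ averages over them but not over the batches.

\begin{theorem}\label{thm:hom}
Write $f^*=Fv^*+g$ in any way, and set $\Psi=S+2|v-v^*|^2$. Run \eqref{eq:mf} from a fixed state with $f=f^*$ and $S<\infty$. Fix $s,\chi,H>0$. Let $\tau$ be the first time at which $K\succeq(s/\chi)I$ or $S+\|K\|\le\chi s$ fails, capped at $\lfloor H/\gamma^2\rfloor$. Then, with probability tending to $1$ as $\gamma\to0$, uniformly over $t\le\tau$,
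\[
\Big|\Psi_t-\Psi_0-(\lambda-1)\frac{\sigma^2\gamma^2}{bn}\sum_{t'<t}\tr K^\phi_{t'}\Big|\ \le\ C|g|\gamma^2t+o(1).
\]
The constant $C$ depends only on $\chi,n,b,\phi$ and the bound on the masks.
\end{theorem}

Suppose that $F=0$. Then $\tr K^\phi\ge ns/\chi$ before time $\tau$, and $C$ does not depend on $s$. So once $s$ is large compared with $|f^*|/|\lambda-1|$, the sign of $\lambda-1$ determines the drift of the norm, for as long as the kernel stays well conditioned. A linear branch of full rank removes that proviso.

\begin{corollary}\label{cor:hom}
Suppose that $F$ has rank $n$ and that $\sum_i|\nabla\phi_i(z)|^2>0$ for $z\ne0$, as holds for \eqref{eq:relu}. Run \eqref{eq:mf} from a fixed state with $f=f^*$ and $0<S_0<\infty$. For every $R>0$ there is $H$ such that the following holds with probability tending to $1$ as $\gamma\to0$. If $\lambda>1$, then $S_t>R$ for some $t\le H/\gamma^2$. If $\lambda<1$, then $S_{\lfloor H/\gamma^2\rfloor}<1/R$.
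\end{corollary}
Both results are proved in Appendix~\ref{app:hom}.

\section{Related Work}
Much of the theory of dropout concerns its expected objective~\citep{wager,mianjy,abms,senen}. The implicit effect, the algorithm $\drop{k}$ and the injected noise are due to Wei, Kakade and Ma~\citep{wkm}. Later work relates dropout to flatness and to the alignment of units~\citep{zhangxu}, derives small-noise limits at fixed width~\citep{shalova}, and analyzes dropout SGD in linear regression~\citep{lsw}.

The closest work on wide networks is that of Chizat, Marion and Yesbay~\citep{cmy} and of Maass and Chizat~\citep{maass}. They show that, on fixed horizons, dropout in large networks is equivalent to random masking of the gradient. The update \eqref{eq:T} is the second-moment form of that reduction. We determine what it does to the weight norm on the longer time scale $\gamma^{-2}$, at polynomial width. We know of no earlier result that establishes a critical rate for this effect.

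The contracting effect of shared noise is known. Label noise reduces the trace of the Hessian~\citep{blanc,damian,lwa}, and SGD noise can attract the weights to simpler subnetworks~\citep{chen}. Pesme, Pillaud-Vivien and Flammarion~\citep{pesme} show that it shrinks the gradient-flow invariants of diagonal networks. Varre, Sagitova and Flammarion~\citep{varre} show that it makes a determinant of the weights decay in two-layer linear networks. Lemmas~\ref{lem:vol} and~\ref{lem:imb} use potentials of the same kinds and identify the opposing term from dropout. Theorem~\ref{thm:hom} is a dynamic relative of the fluctuation--dissipation identities of~\citep{yaida}, and its proof uses the classical method of perturbed test functions~\citep{kushner}.

\section{Conclusion}
In the wide two-layer networks studied here, dropout noise works against mini-batch noise and overcomes it exactly when $q/(k(1-q))>1$. The explicit effect plays no part in this transition.

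Our results require persistent gradient noise, a constant step size, no weight decay, and a width much larger than the input and output dimensions. They do not cover the exact ReLU, deeper networks, or the boundary case $\lambda=1$. The experiments of~\citep{wkm} use rates below $1/2$, and we do not explain the gains in perplexity observed there. A natural next question is how the critical rate changes with depth.

\begin{thebibliography}{99}\small
\bibitem{abms} R. Arora, P. Bartlett, P. Mianjy, N. Srebro. Dropout: explicit forms and capacity control. ICML, 2021.
\bibitem{ach} S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
\bibitem{blanc} G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. COLT, 2020.
\bibitem{chen} F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.
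\bibitem{cmy} L. Chizat, P. Marion, Y. Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554, 2025.
\bibitem{damian} A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
\bibitem{dhl} S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
\bibitem{hajek} B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab., 1982.
\bibitem{kushner} H. Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.
\bibitem{lsw} J. Li, J. Schmidt-Hieber, W. B. Wu. Asymptotics of stochastic gradient descent with dropout regularization in linear models. arXiv:2409.07434, 2024.
\bibitem{lwa} Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
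\bibitem{maass} J. Maass, L. Chizat. Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761, 2026.
\bibitem{mianjy} P. Mianjy, R. Arora, R. Vidal. On the implicit bias of dropout. ICML, 2018.
\bibitem{pesme} S. Pesme, L. Pillaud-Vivien, N. Flammarion. Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity. NeurIPS, 2021.
\bibitem{senen} A. Senen-Cerda, J. Sanders. Asymptotic convergence rate of dropout on shallow linear neural networks. arXiv:2012.01978, 2020.
\bibitem{shalova} A. Shalova, A. Schlichting, M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.
\bibitem{srivastava} N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. JMLR, 2014.
\bibitem{varre} A. Varre, M. Sagitova, N. Flammarion. SGD vs GD: rank deficiency in linear networks. NeurIPS, 2024.
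\bibitem{wager} S. Wager, S. Wang, P. Liang. Dropout training as adaptive regularization. NeurIPS, 2013.
\bibitem{wkm} C. Wei, S. Kakade, T. Ma. The implicit and explicit regularization effects of dropout. ICML, 2020.
\bibitem{weischwab} M. Wei, D. Schwab. How noise affects the Hessian spectrum in overparameterized neural networks. Preprint, 2019.
\bibitem{yaida} S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. ICLR, 2019.
\bibitem{zhangxu} Z. Zhang, Z.-Q. J. Xu. Implicit regularization of dropout. IEEE TPAMI, 2024.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Throughout, $\gamma$ is below a sufficiently small constant, and $\cT_t$ is the map \eqref{eq:T} for the batch of step $t$. We need two more lemmas. The first reduces the network to the matrix recursion.

\begin{lemma}\label{lem:closure}
There is $C_0$ with the following property. Put $H=(\log m)/C_0$ and $\delta=m^{-1/6}$, and suppose that $H\ge\log(1/\gamma)$. Let $\tau$ be the first time at which $S_t>e^H$, capped at $\lfloor H/\gamma^2\rfloor$. Then $\delta\le\gamma^{10}$, and with probability at least $1-m^{-1/5}$ we have $I/2\preceq Z_0\preceq2I$ and
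\begin{equation}\label{eq:sandwich}
(1-\delta)\,\cT_t(Z_t)\preceq Z_{t+1}\preceq(1+\delta)\,\cT_t(Z_t)\qquad\text{for all }t<\tau .
\end{equation}
\end{lemma}

The second is a standard drift estimate, in the style of~\citep{hajek}.

\begin{lemma}\label{lem:mart}
Let $X_t$ be adapted, with $|\Delta X_t|\le x_t\le\bar x$, where $x_t$ is known before step $t$. Let $\rho,\omega>0$.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-\omega}$, for all $t$,
\[
\sum_{s<t}(\Delta X_s-\E_s\Delta X_s)\le\rho\sum_{s<t}x_s+\omega\bar x/\rho .
\]
\item[(ii)] Suppose that $X_0\le R$ and that $\E_t\Delta X_t\le-\rho x_t$ whenever $X_t>R$. Then $\max_{t\le T}X_t\le R+\bar x+\omega\bar x/\rho$ with probability at least $1-Te^{-\omega}$.
\end{enumerate}
\end{lemma}

The lemmas are proved in Sections~\ref{app:closure} and~\ref{app:helpers}. We begin the proof of the theorem with two reductions.

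First, modify the process $Z_t$. If its initial value violates the bounds of Lemma~\ref{lem:closure}, start it at $I$ and follow the exact recursion $Z_{t+1}=\cT_t(Z_t)$. Otherwise switch to the exact recursion at the first step that would violate the inequalities in \eqref{eq:sandwich}. The modified process is adapted and satisfies these inequalities at every step. With probability at least $1-m^{-1/5}$ it agrees with the network up to time $\tau$. By enlarging the exponent in $m\ge\gamma^{-C}$, we make $H$ as large a multiple of $\log(1/\gamma)$ as we need. All our conclusions concern times up to $\tau$, so it suffices to prove them for the modified process.

Second, suppose that $\cB$ is the space of symmetric matrices. Let $\Pi$ exchange $a$ and $w$. Each $G_i$ is symmetric, so $\Pi$ commutes with $M_i$. Hence $(Z_t+\Pi Z_t\Pi)/2$ also satisfies \eqref{eq:sandwich} and the initial bounds. It has the same $S$, the same losses, and the same value of
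\[
|\nabla_\theta L|^2=\ip{\nabla L}{Z_a\nabla L+\nabla L\,Z_w},
\]
and its off-diagonal block is symmetric. We may therefore assume that $B_t\in\cB$.

We record some one-step estimates. Note that $|B|\le S$ and $\tr(M(G)Z)=2\ip GB$. By \eqref{eq:T} and \eqref{eq:sandwich}, $\Delta B=-(\gamma/b)\sum_i(Z_aG_i+G_iZ_w)+O(\gamma^2S)$. With (A1) and (A3), this gives
\begin{align}
|\Delta S|&\le4\gamma|B|+C\gamma^2S, & \E_t\Delta S&\le-4\kappa\gamma|B|+C\gamma+C\gamma^2S,\label{eq:S}\\
|\Delta L|&\le C\gamma S, & \E_t\Delta L&\le-\gamma|\nabla_\theta L|^2+C\gamma^2(S+S^2).\label{eq:L}
\end{align}

\subsection{Below the Critical Rate}
The $M_i$ are conditionally independent and identically distributed, so
\[
\E_t|\bar MZ_\circ|^2=\sum_i\E_t|M_iZ_\circ|^2+b(b-1)|\E_tM_1Z_\circ|^2\ge\sum_i\E_t|M_iZ_\circ|^2 .
\]
By (A2), $\E_tM(G_i)^2\succeq\sigma^2I$. Also $|Z_\circ|^2\ge S^2/D$. Since $\lambda<1$, Lemma~\ref{lem:imb} gives
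\[
\E_t\Delta\cI\le-c\gamma^2S^2+C\gamma^2S|B| .
\]
By \eqref{eq:S}, $\E_t\Delta(S^2)\le-8\kappa\gamma S|B|+C\gamma S+C\gamma^2S^2$. Put $V=\cI+\beta\gamma S^2$, with a constant $\beta\ge1$ large enough to cancel the term in $S|B|$. Since $0\le\cI\le S^2$, we obtain
\[
\gamma S^2\le V\le2S^2,\qquad|\Delta V|\le C\gamma^2S^2,\qquad\E_t\Delta V\le-c\gamma^2S^2+C\gamma^2S .
\]
Thus $|\Delta\log V|\le x_t:=C\gamma^2S^2/V\le C\gamma$. When $V$ exceeds a large constant, so does $S$, and then $\E_t\Delta\log V\le\E_t\Delta V/V\le-cx_t$. Lemma~\ref{lem:mart}(ii) with $\omega=1/\gamma$ shows that $V_t\le C$ for all $t\le T$, except with probability $Te^{-1/\gamma}\le e^{-1/(2\gamma)}$.

Stop the process if this bound on $V$ fails. Before then, $S^2/D\le|Z|^2=\cI+4|B|^2$ implies $|B|\ge cS-C$. So \eqref{eq:S} gives $\E_t\Delta S\le-c\gamma S+C\gamma$ and $|\Delta S|\le C\gamma S$. A second use of Lemma~\ref{lem:mart}(ii), for $\log S$, yields $\max_{t\le T}S_t\le C$ with the same failure probability.

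Finally, stop the process if this bound on $S$ fails. Apply Lemma~\ref{lem:mart}(i) to $L$, with $x_t=C\gamma$, $\rho=\gamma$ and $\omega=2\log(1/\gamma)$. By \eqref{eq:L} and $L\ge0$,
\[
\gamma\sum_{t<T}|\nabla_\theta L(B_t)|^2\le C+C\gamma^2T+C\log(1/\gamma)\le C\gamma^2T .
\]
The failure probabilities sum to less than $\gamma$. This proves (a).

\subsection{Above the Critical Rate}
Let $\mu$ be the sum of the smallest eigenvalues of $Z_a$ and $Z_w$, so that $|\nabla_\theta L|^2\ge\mu|\nabla L|^2$.

\medskip\noindent{\bf Step 1: the volume grows unless the mean gradient is large.} Put $d_t=\min\{\Delta\log\det Z_t,\ C_1\gamma^2\}$. We claim that for suitable constants $C_1,c_2,\vartheta>0$,
\begin{equation}\label{eq:gain}
|d_t|\le C\gamma^2,\qquad\E_td_t\ge\gamma^2\Big(c_2-2(1-1/b)\,|\nabla L|^2\,\mathbf 1\{\mu>\vartheta S\}\Big).
\end{equation}
We have $\E_t\sum_i|M_i|^2=2\gamma^2\E_t|G_1|^2/b$ and $\E_t|\bar M|^2=\E_t\sum_i|M_i|^2+2\gamma^2(1-1/b)|\nabla L|^2$. For $C_1\ge2\lambda$, Lemma~\ref{lem:vol} therefore gives $|d_t|\le C\gamma^2$ and
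\[
\E_td_t\ge2\gamma^2\big((\lambda-1)\sigma^2/b-(1-1/b)|\nabla L|^2\big)-C\gamma^3 .
\]
It remains to treat the case $\mu\le\vartheta S$. Let $Q=\tr((\Gamma Z\Gamma)^{-1}N)$. By \eqref{eq:vol} below,
\[
\Delta\log\det Z\ge\log(1+Q)-2\gamma^2-C\gamma^3 .
\]
Let $u$ and $v$ be unit eigenvectors for the smallest eigenvalues of $Z_a$ and $Z_w$. Test the inequality $N\preceq Q\,\Gamma Z\Gamma$ on the vectors $\Gamma^{-1}(u,0)$ and $\Gamma^{-1}(0,v)$, and add the results. Since $\Gamma^{-1}=I+O(\gamma)$,
\[
\mu Q\ge\frac{\lambda\gamma^2}{b^2}\sum_i\big(u^\top G_iZ_wG_i^\top u+v^\top G_i^\top Z_aG_iv\big)-C\gamma^3S .
\]
The sum over $i$ lies in $[0,bS]$. By (A2), applied in eigenbases of $Z_w$ and $Z_a$, its mean is at least $b\sigma^2S$. So it is at least $b\sigma^2S/2$ with probability at least $\sigma^2/2$. On that event, $Q\ge c_1\gamma^2/\vartheta$, where $c_1=\lambda\sigma^2/(4b)$. Choose $\vartheta=c_1\sigma^2/8$ and $C_1=\max\{2\lambda,c_1/\vartheta\}$. Then $\E_td_t\ge4\gamma^2-2\gamma^2-C\gamma^3\ge\gamma^2$, which proves \eqref{eq:gain}.

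\medskip\noindent{\bf Step 2: the mean gradient is rarely large.} We will choose large constants $R$ and then $A$. In this step, $C$ and $c$ do not depend on them, while $C'$ may. Stop the process at the first time $\nu$ at which $S_t\notin[1/2,\,1/(A^2\gamma)]$. All uses of Lemma~\ref{lem:mart}(i) below have $\omega=\gamma^{-1/2}$, and all bounds hold for $t\le\nu$.

Apply the lemma to $S$, with $x_t=C\gamma(|B_t|+1)\le C$ and a small constant $\rho$. By \eqref{eq:S} and $S_t\ge0$,
\begin{equation}\label{eq:Bsum}
\sum_{s<t}|B_s|\le Ct+C\gamma^{-3/2}.
\end{equation}
Next put $\Phi=(1-e^{-L})/(S+A)\in[0,1]$. The numerator is concave in $L$, and
\[
\big|\Delta\big((S+A)^{-1}\big)\big|\le C(\gamma|B|+\gamma^2S)/(S+A)^2 .
\]
Using \eqref{eq:L} and $\gamma S\le A^{-2}$, we get $|\Delta\Phi|\le C\gamma$ and
\[
\E_t\Delta\Phi\le-\gamma\,\frac{e^{-L}\mu|\nabla L|^2}{S+A}+\frac{C\gamma(1+|B|)}{A^2}.
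\]
Apply the lemma to $\Phi$ with $\rho=A^{-2}$, and use \eqref{eq:Bsum}:
\[
\sum_{s<t}\frac{e^{-L(B_s)}\mu_s|\nabla L(B_s)|^2}{S_s+A}\le\frac{Ct}{A^2}+C'\gamma^{-3/2}.
\]
If $|B_s|\le R$ and $\mu_s>\vartheta S_s$, then $L(B_s)\le L(0)+R$, so the coefficient of $|\nabla L(B_s)|^2$ in this sum is at least $ce^{-R}/A$. The steps with $|B_s|>R$ are counted by \eqref{eq:Bsum}, and $|\nabla L|\le1$ always. Hence
\begin{equation}\label{eq:rare}
\sum_{s<t}|\nabla L(B_s)|^2\,\mathbf 1\{\mu_s>\vartheta S_s\}\le\Big(\frac CR+\frac{Ce^R}{A}\Big)t+C'\gamma^{-3/2}.
\end{equation}
Choose $R$ and then $A$ so that the coefficient of $t$ is at most $c_2/8$.

\medskip\noindent{\bf Step 3: conclusion.} Apply Lemma~\ref{lem:mart}(i) to $-\sum_sd_s$, with $x_t=C\gamma^2$ and a small constant $\rho$. Together with \eqref{eq:gain} and \eqref{eq:rare}, this gives
\begin{equation}\label{eq:growth}
\log\det Z_t-\log\det Z_0\ge c_2\gamma^2t/2-C'\gamma^{1/2}\ge c_2\gamma^2t/2-1\qquad(t\le\nu).
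\end{equation}
Now $S\ge D(\det Z)^{1/D}$, $Z_0\succeq I/2$ and $D\ge2$. So $S_t\ge e^{-1/2}e^{c\gamma^2t}$ for $t\le\nu$. In particular $\nu\le C\gamma^{-2}\log(1/\gamma)$, and the exit at time $\nu$ is through the upper end of the interval.

If $b=1$, the gradient term in \eqref{eq:gain} is absent. Step 2 and the stopping time $\nu$ are then unnecessary, and \eqref{eq:growth} holds for all $t$. Thus at time $\tau$, either $S_\tau>e^H$ or $S_\tau\ge\frac12e^{cH}$. Since $H=(\log m)/C_0$, this proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:closure}}\label{app:closure}
The proof controls the leverages $\pi_j=z_j^\top Z^{-1}z_j$. The point is that they can grow only as fast as a power of $\det Z$. They satisfy
\[
\sum_j\pi_j=D,\qquad z_jz_j^\top\preceq\pi_jZ,\qquad|z_j|^2\le S\pi_j .
\]
Put $P=\sum_j\pi_j^2$. Taking $C_0\ge60$ ensures that $\delta\le\gamma^{10}$. The event $I/2\preceq Z_0\preceq2I$ fails with probability at most $C/m$, and on it $P_0\le4\sum_j|z_j|^4$, which has mean at most $C/m$. We work on this event.

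\medskip\noindent{\bf One step.} Each of our algorithms updates a unit by
\[
z_j'=\Gamma z_j+\sum_i\eta_{ij}M_iz_j+E_jz_j .
\]
The $\eta_{ij}$ are bounded and independent, with mean $0$ and variance $\lambda$. They are the centered averages of the $k$ masks, plus $\sqrt{1-1/k}\,(\tilde\xi^i_j-1)$ under injection. By (A1), $\|E_j\|\le C\max_\xi|B_\xi-B|$, where the maximum is over the masks drawn in this step. For $k=\infty$ one adds to this bound the term $C\,\E_\xi|B_\xi-B|\le CSP^{1/2}$.

Condition on the history and the batch. Put $Y=\cT(Z)$ and $h=\tr(Y^{-1}N)\le D$. Then
\[
\log\det Y-\log\det(\Gamma Z\Gamma)=-\log\det(I-Y^{-1/2}NY^{-1/2})\ge h .
\]
Since $\tr\bar M=0$, we have $\log\det\Gamma\ge-C\gamma^2$, and so
\begin{equation}\label{eq:h}
\log\det Y\ge\log\det Z+h-C\gamma^2 .
\end{equation}
Let $u_j=Y^{-1/2}\Gamma z_j$ and $v_j=\sum_i\eta_{ij}Y^{-1/2}M_iz_j$. From $Y\succeq\Gamma Z\Gamma$ we get $|u_j|^2\le\pi_j$. From $z_jz_j^\top\preceq\pi_jZ$ we get
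\[
\E|v_j|^2=\lambda\sum_i|Y^{-1/2}M_iz_j|^2\le h\pi_j .
\]
If $\lambda>0$, this bound and Cauchy--Schwarz also give $|v_j|^2\le C\pi_j$ surely. If $\lambda=0$, then $v_j=0$. Since $\E v_j=0$,
\begin{equation}\label{eq:fourth}
\E|u_j+v_j|^4\le(1+Ch)\pi_j^2,\qquad\E\sum_j(u_j+v_j)(u_j+v_j)^\top=I .
\end{equation}
Call the step \emph{good} if it satisfies the inequalities in \eqref{eq:sandwich} and the new leverages satisfy
\[
P'\le\sum_j|u_j+v_j|^4+C\delta P .
\]

\medskip\noindent{\bf Steps are good while $P$ is small.} Let $\nu$ be the first $t$ such that $t=\tau$, or $P_t>m^{-1/2}$, or step $t-1$ was not good. Fix $t<\nu$. Sum \eqref{eq:h} over the earlier steps, and use $\gamma^2t\le H$ and $S_t\le e^H$. This gives
\begin{equation}\label{eq:cond}
\sum_{s\le t}h_s\le CH,\qquad\det Z_t\ge e^{-CH},\qquad\text{and hence}\qquad Z_t,\,Y\succeq e^{-CH}I .
\end{equation}
Apply Hoeffding's inequality entrywise, with summands bounded by $C\pi_j$ in the first sum below and by $CS\pi_j$ in the second. Since $P_t\le m^{-1/2}$, except with probability $C\exp(-cm^{1/10})$,
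\[
\Big\|\sum_j(u_j+v_j)(u_j+v_j)^\top-I\Big\|\le m^{-1/5},\qquad\max_\xi|B_\xi-B|\le Sm^{-1/5}.
\]
On this event, \eqref{eq:cond} gives $|Y^{-1/2}E_jz_j|\le e^{CH}m^{-1/5}\pi_j^{1/2}$. Because $\sum_j\pi_j=D$, it follows that $\|Y^{-1/2}Z'Y^{-1/2}-I\|\le e^{CH}m^{-1/5}$, which is at most $\delta$ when $C_0$ is large. It also follows that
\[
\pi_j'\le(1-\delta)^{-1}\big(|u_j+v_j|+\delta\pi_j^{1/2}\big)^2 .
\]
So the step is good.

\medskip\noindent{\bf $P$ stays small.} By \eqref{eq:fourth}, the process
\[
P_t\exp\Big(-C\sum_{s<t}(h_s+\delta)\Big)\,\mathbf 1\{\text{all steps before $t$ are good}\},
\]
stopped at $\nu$, is a nonnegative supermartingale. By \eqref{eq:cond}, the exponential factor is at least $e^{-CH}$ up to time $\nu$. So the probability that all steps before $\nu$ are good and $P_\nu>m^{-1/2}$ is at most $e^{CH}m^{-1/2}\le m^{-1/4}$. There are at most $H/\gamma^2\le m$ steps, and a union bound completes the proof. \qed

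\subsection{Proofs of the Remaining Lemmas}\label{app:helpers}
\begin{proof}[Proof of Lemma~\ref{lem:vol}]
The nonzero eigenvalues of $\bar M$ come in pairs $\pm s_l$ with $s_l\le\gamma$. Hence $2\log\det\Gamma=2\sum_l\log(1-s_l^2)\ge-|\bar M|^2-C\gamma^4$. For $X\succeq0$ we have $\det(I+X)\ge1+\tr X$. With $Q=\tr((\Gamma Z\Gamma)^{-1}N)$, this gives
\begin{equation}\label{eq:vol}
\log\det\cT(Z)-\log\det Z\ge\log(1+Q)-|\bar M|^2-C\gamma^4 .
\end{equation}
Every real square matrix $X$ satisfies $|X|^2\ge\tr(X^2)$, and $\tr(X^2)$ is invariant under similarity. Therefore
\[
Q=\lambda\sum_i|Z^{-1/2}\Gamma^{-1}M_iZ^{1/2}|^2\ge\lambda\sum_i\tr\big((\Gamma^{-1}M_i)^2\big)=\lambda\sum_i|\Gamma^{-1/2}M_i\Gamma^{-1/2}|^2\ge\frac{\lambda\sum_i|M_i|^2}{(1+\gamma)^2}.
\]
Insert this into \eqref{eq:vol}, and use $\sum_i|M_i|^2\le2\gamma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:imb}]
Since $J\bar M=-\bar MJ$, we have $\Gamma J\Gamma=J(I-\bar M^2)$. Expanding gives
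\[
\cI(\cT(Z))-\cI(Z)=-2\tr(J\bar M^2ZJZ)+2\lambda\sum_i\tr(JZJM_iZM_i)+O(\gamma^3S^2).
\]
This proves the bound on the absolute value. Replacing $Z$ by $Z_\circ$ on the right costs $O(\gamma^2S|B|)$. The matrix $J$ commutes with $Z_\circ$ and with $\bar M^2$, so the two traces become $|\bar MZ_\circ|^2$ and $\tr((M_iZ_\circ)^2)\le|M_iZ_\circ|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Put $\alpha=\rho/\bar x$. By Hoeffding's lemma,
\[
\exp\Big(\alpha\sum_{s<t}(\Delta X_s-\E_s\Delta X_s)-\frac{\alpha^2}2\sum_{s<t}x_s^2\Big)
\]
is a supermartingale. The maximal inequality gives (i). For (ii), apply (i) from each of the starting times $1,\dots,T$. If $X_t>R$, use the starting time that follows the last visit to $(-\infty,R]$ before $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hom}}\label{app:hom}
Let $e=f-f^*$, so that $e_0=0$ and $\E_tr=e/n$. Stop the process at $\tau$, or earlier if $|e|>\gamma^{1/8}$. In this section, constants written $C$ do not depend on $s$, $g$ or $H$, while those in $O(\cdot)$ may. The symbol $o(1)$ denotes a term that tends to zero in probability, uniformly in $t$.

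The functions $\phi_i$ and $\ip{\nabla\phi_i}{\nabla\phi_l}$ are $2$-homogeneous and $C^2$ away from the origin, so their gradients are Lipschitz. Taylor expansion and averaging over the masks give
\begin{equation}\label{eq:taylor}
|\Delta e+\gamma Kr|\le C\gamma^2s,\qquad\|\Delta K+\gamma\mathcal D[r]\|\le C\gamma^2s .
\end{equation}
Here $\mathcal D$ is a linear map of norm at most $Cs$, determined by the current state. Since $K\succeq(s/\chi)I$, it follows that
\begin{equation}\label{eq:inv}
\|\Delta(K^{-1})\|\le C\gamma/s,\qquad\|\E_t\Delta(K^{-1})\|\le C(\gamma|e|+\gamma^2)/s .
\end{equation}

\noindent{\bf The error stays small.} By \eqref{eq:taylor},
\[
\E_t\Delta|e|^4\le-\frac{4\gamma s}{n\chi}|e|^4+O(\gamma^2|e|^2+\gamma^4)\le O(\gamma^3).
\]
There are at most $H/\gamma^2$ steps, so the stopped process satisfies $\E|e|^4=O(\gamma)$. Hence $|e|$ exceeds $\gamma^{1/8}$ by time $\tau$ with probability $O(\gamma^{1/2})$. Likewise,
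\[
\E_t\Delta|e|^2\le-\frac{2\gamma s}{n\chi}|e|^2+C\gamma^2s^2+O(\gamma^2|e|).
\]
The increments of $|e|^2$ are $O(\gamma|e|+\gamma^2)$. A martingale with increments of this size has total variance $O(\gamma^{1/4})$, so it is $o(1)$ by Doob's inequality. Summing over the steps gives
\begin{equation}\label{eq:energy}
\sum_{t'<t}\gamma|e_{t'}|^2/s\le C\gamma^2t+o(1).
\end{equation}

\noindent{\bf The drift of $\Psi$.} Euler's identity gives $\ip{z}{\nabla\phi_i(z)}=2\phi_i(z)$. Also $\E_z\phi+F(v-v^*)=e+g$. Therefore, exactly,
\[
\Delta\Psi=-4\gamma\ip{r}{e+g}+\gamma^2r^\top K^\phi r+2\gamma^2r^\top FF^\top r+\frac{\lambda\gamma^2}{b^2}\sum_\alpha\varrho_\alpha^2K^\phi_{i_\alpha i_\alpha}.
\]
We remove the first-order term with the correction $U=(2e+4g)^\top K^{-1}e$, which is $o(1)$. By \eqref{eq:taylor} and \eqref{eq:inv},
\[
\Delta U=-4\gamma\ip r{e+g}+2\gamma^2r^\top Kr+(2e+4g)^\top\Delta(K^{-1})\,e+\mathcal R,
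\]
where $|\mathcal R|\le C|g|\gamma^2+O(\gamma^2|e|+\gamma^3)$. Subtracting, and using $K=FF^\top+K^\phi$, we obtain
\[
\Delta(\Psi-U)=\frac{\lambda\gamma^2}{b^2}\sum_\alpha\varrho_\alpha^2K^\phi_{i_\alpha i_\alpha}-\gamma^2r^\top K^\phi r-(2e+4g)^\top\Delta(K^{-1})\,e-\mathcal R .
\]
These increments are $O(\gamma|e|+\gamma^2)$, so their martingale part sums to $o(1)$. The first two terms have conditional mean
\[
(\lambda-1)\frac{\sigma^2\gamma^2}{bn}\tr K^\phi+O(\gamma^2|e|).
\]
By \eqref{eq:inv}, the conditional mean of the last two terms is at most
\[
C|g|\big(\gamma^2+\gamma|e|^2/s\big)+O(\gamma|e|^3+\gamma^2|e|+\gamma^3)
\]
in absolute value. By \eqref{eq:energy} and $|e|\le\gamma^{1/8}$, these errors sum to at most $C|g|\gamma^2t+o(1)$. This proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:hom}]
Choose $v^*$ such that $Fv^*=f^*$ and $v_0-v^*$ lies in the row space of $F$. Then $g=0$, and $v_t-v^*$ stays in that row space. Since $F(v-v^*)=e-\E_z\phi$, we have
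\[
S\le\Psi\le S+O(S^2+|e|^2).
\]
Homogeneity and compactness give $\tr K^\phi\ge cS$. Since $K\succeq FF^\top\succ0$, we can take $s=1$ and choose $\chi$ so large that the conditions defining $\tau$ hold whenever $S\le R+\Psi_0+1$. Recall from the preceding proof that $e=o(1)$ up to time $\tau$.

Let $\lambda>1$, and suppose that $S_t\le R$ for all $t\le H/\gamma^2$. By the theorem, $\Psi_t\ge\Psi_0-o(1)$, so $S_t$ is bounded below by a positive constant that does not depend on $H$. Then $\Psi$ increases by at least $cH-o(1)$. For large $H$, this contradicts the upper bound on $\Psi$.

Let $\lambda<1$. Then $\Psi$ is nonincreasing up to $o(1)$, so $\tau=\lfloor H/\gamma^2\rfloor$. If $S_\tau\ge1/R$, then $\Psi_t\ge1/R-o(1)$ for all $t\le\tau$, so $S_t$ is again bounded below independently of $H$. Then $\Psi$ decreases by at least $cH-o(1)$, which is impossible once $cH>\Psi_0$.

Finally, the unit \eqref{eq:relu} satisfies the hypothesis on the gradients. If $a\ne0$, then $\phi_i\ne0$, and Euler's identity gives $\nabla\phi_i\ne0$. If $a=0$ and $w\ne0$, then $\partial_a\phi_i>0$.
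\end{proof}

\end{document}
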